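# SOLVABILITY UNDER COUPLING CHARACTERIZES STRONG LEVITIN-POLYAK WELL-POSEDNESS OF UNIQUELY SOLVABLE OR MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider a quasi-variational inclusion problem with unknown in a complete metric space, datum in a Banach space, and closed solution mapping. A coupled system consists of finitely many copies of the problem, whose data are bounded continuous functions of all the unknowns. Suppose that every datum gives exactly one solution. We prove that the problem is strongly Levitin-Polyak well-posed, with respect to perturbations of the datum, at every datum if and only if every compactly coupled system of two copies is solvable. We also prove that all systems with Lipschitz constant less than $L$ are solvable if and only if all of them are well-posed in the generalized sense. The largest such $L$ is given by the measure of noncompactness of the approximating solution sets, exactly in Hilbert spaces and within a factor $2$ in general. For monotone problems with nonempty convex solution sets in any Banach space, the same estimates hold without uniqueness, and a single copy characterizes well-posedness in the generalized sense. Applications to variational and quasi-variational inequalities are given.

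*2020 Mathematics Subject Classification*: 49J40, 49K40, 47H08, 47H05.

*Key words and phrases*: Quasi-variational inclusion problem, Strong Levitin-Polyak well-posedness, Measure of noncompactness, Radius of solvability.

## 1. INTRODUCTION

Well-posedness requires approximate solutions of a problem to lie near exact ones. For minimization the notion is due to Tykhonov [25], and Levitin and Polyak [17] allowed small violations of the constraints. Furi and Vignoli [11] connected it with measures of noncompactness, and Zolezzi [29] formulated it through perturbations of the data.

The notion was later carried over to variational inequalities, quasi-variational inequalities and inclusions [7, 16, 18, 20]. Wang, Huang and Wong [28] studied strong Levitin-Polyak (LP) well-posedness for a generalized quasi-variational inclusion problem (GQVIP). They showed that it amounts to unique solvability, and that its generalized version amounts to solvability. Their assumptions are finite dimension, semicontinuity of the data, and boundedness of one approximating solution set [28, Theorems 3.4 and 3.5].

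Both statements fail in infinite dimensions, even if one asks for a solution for every right-hand side. On the unit ball of $\ell^2$, the variational inequality for $x\mapsto(x_j/j)_j-f$ has a unique solution for each $f$. For $f=0$, however, the unit vectors form an approximating sequence with no convergent subsequence. For convex minimization, solvability for all linear perturbations yields weak compactness, by James's theorem and its extensions (see [21]). The example shows that it does not yield norm compactness.

On the other hand, the data of a quasi-variational problem depend on the unknown. Unless an order structure is available, existence and stability results usually assume that this dependence is compact or has a small Lipschitz constant; see [27] and the discussion in [3]. Darbo's theorem [5] combines the two assumptions.

Solvability under compact perturbations was studied by Furi, Martelli and Vignoli [10]. Väth [26] gave sufficient conditions for it to survive noncompact perturbations, and Furi [9] showed by an example that it need not. The closest necessity results that we know concern sets. Klee [15] and Lin and Sternfeld [19] proved that noncompact convex sets fail the fixed point property. Frasca and Villani [8] found unsolvable variational inequalities on Hilbert balls.

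These works suggest asking whether solvability for all *state-dependent* data forces well-posedness. We show that it does whenever the problem with frozen datum is uniquely solvable (Theorem 3.1) or monotone (Theorem 3.2).

Our main result is Theorem 3.3. For a uniquely solvable problem with closed solution mapping, it states that finite systems with bounded Lipschitz coupling lose existence and well-posedness at the same Lipschitz constant. In Hilbert spaces this constant is

$$\inf_{p,\ \varepsilon>0}\ \frac{\varepsilon}{\chi(\Omega_p(\varepsilon))},$$

where $\Omega_p(\varepsilon)$ is the approximating solution set and $\chi$ is the Hausdorff measure of noncompactness. Thus Darbo's constant is optimal for each individual problem of this kind, once systems are admitted. The formula is a radius theorem in the spirit of [6], for existence instead of metric regularity.

We define approximating sequences by perturbing the datum and the point. Section 4 shows that, for three classes of inequalities, this gives the same notion of well-posedness as [28].

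## 2. PRELIMINARIES

All linear spaces are real, $B(p,\varepsilon)$ is a closed ball, and $t_+=\max\{t,0\}$. Finite products carry the metric $(\sum_i d(x^i,y^i)^2)^{1/2}$. Sets $C_n$ are *$\theta$-separated* if $d(x,y)\ge\theta$ whenever $x\in C_n$, $y\in C_l$ and $n\ne l$.

**Definition 2.1.** For a subset $W$ of a metric space, $\chi(W)\in[0,\infty]$ is the infimum of all $r$ such that finitely many balls of radius $r$ cover $W$.

The Kuratowski measure $\mu$ used in [28] satisfies $\chi\le\mu\le2\chi$. In a Banach space, $\chi$ is unchanged by passing to the closed convex hull.

**Lemma 2.1.** ([5, 12]). *Let $C$ be a nonempty bounded closed convex subset of a Banach space. Let $F:C\to2^C$ be upper semicontinuous (u.s.c.) with nonempty compact convex values. If $\chi(F(W))\le k\chi(W)$ for some $k<1$ and all $W\subseteq C$, then $F$ has a fixed point.*

**Lemma 2.2.** ([19]). *If a convex subset $C$ of a normed space is not totally bounded, then some Lipschitz mapping $g:C\to C$ satisfies $\inf_{w\in C}\|g(w)-w\|>0$.*

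**Lemma 2.3.** ([13, 24]). *Let $E$ be a Banach space and let $S:E^*\to2^E$ be monotone with nonempty values. Then $S$ is locally bounded. If $E$ is a Hilbert space, then $S$ is single-valued on a dense set.*

**Lemma 2.4.** *Let $C_n$ be nonempty $\theta$-separated subsets of a metric space, with $\theta>0$, and let $v_n$ be vectors of norm at most $R$. Put $a_n(y)=(1-2d(y,C_n)/\theta)_+$. Then at most one $a_n$ is nonzero at each point. The mapping $\sum_na_n(\cdot)v_n$ equals $v_n$ on $C_n$ and is $2R/\theta$-Lipschitz.*

*Proof.* Each $a_n$ is $2/\theta$-Lipschitz. Suppose that $a_n(y)>0$ and $a_l(y')>0$ with $n\ne l$. Since $\theta\le d(y,C_n)+d(y,y')+d(y',C_l)$, we have $a_n(y)+a_l(y')\le2d(y,y')/\theta$. The assertions follow. ∎

**Lemma 2.5.** *The following hold in Hilbert spaces.*

(i) *If $W$ is bounded and $\chi(W)>t>0$, then some sequence in $W$ satisfies $z_n\rightharpoonup\bar z$ and $\|z_n-\bar z\|\to\rho\ge t$.*

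(ii) *Let $z_n\rightharpoonup\bar z$, $\|z_n-\bar z\|\to\rho$ and $\eta>0$. Along a subsequence, $\|z_n-\bar z-e_n\|\le\eta$ for some pairwise orthogonal vectors $e_n$ of norm $\rho$.*

(iii) ([14]). *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

*Proof.* For (i), choose $z_n\in W$ at distance greater than $t$ from the span of its predecessors. Every weak cluster point $\bar z$ lies in the closed span of the sequence, so $\liminf\|z_n-\bar z\|\ge t$. Now pass to a subsequence.

For (ii), choose the vectors inductively by orthogonalization. This is possible because the projection of $z_n-\bar z$ onto any fixed finite-dimensional subspace tends to zero. ∎

## 3. STRONG LP WELL-POSEDNESS FOR COUPLED (GQVIP)

Let $X$ be a complete metric space, $X_0\subseteq X$ a closed set, and $P$ a Banach space. We let the multivalued mappings $K,T,G$ of [28] depend on a datum $p\in P$.

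(GQVIP)$_p$: Find $x\in X_0\cap K(p,x)$ such that, for some $y\in T(p,x)$,
$$0\in G(p,x,y,u),\quad\forall\,u\in K(p,x).$$

Let $S(p)$ be its solution set. **We assume throughout that $S$ has closed graph.** By the argument of [28, Property 3.2], this holds if $K$ is continuous and closed-valued, $T$ is u.s.c. and compact-valued, and $G$ is closed. The results of this section use the problem only through $S$.

A *coupling of order $N$* is a bounded continuous mapping $\Phi:X^N\to P^N$. It is *compact* if its range is relatively compact. Write $S^N(p)=S(p^1)\times\dots\times S(p^N)$, and consider the following system.

(GQVIP)$_\Phi$: Find $x\in X^N$ such that $x\in S^N(\Phi(x))$.

This is again a problem of the form (GQVIP). A constant coupling of order one gives (GQVIP)$_p$.

**Definition 3.1.** We call $\{x_n\}\subseteq X^N$ an *LP approximating sequence* for (GQVIP)$_\Phi$ if there are $p_n\in P^N$ and $z_n\in S^N(p_n)$ with
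$$d(x_n,z_n)\to0,\qquad\|p_n-\Phi(x_n)\|\to0.$$

Every cluster point of such a sequence is a solution, because $S$ is closed.

**Definition 3.2.** The system is *strongly LP well-posed in the generalized sense* if it is solvable and each LP approximating sequence has a convergent subsequence. It is *strongly LP well-posed* if, in addition, its solution is unique. In that case each LP approximating sequence converges to the solution.

Put
$$\Omega_p(\varepsilon)=\bigcup_{q\in B(p,\varepsilon)}S(q),\qquad \kappa=\sup_{p\in P,\ \varepsilon>0}\frac{\chi(\Omega_p(\varepsilon))}{\varepsilon}\in[0,\infty].$$
With infima over Lipschitz couplings of all orders, define
$$r_{\rm ex}=\inf\{\operatorname{Lip}\Phi:\ \text{(GQVIP)}_\Phi\text{ has no solution}\},$$
$$r_{\rm wp}=\inf\{\operatorname{Lip}\Phi:\ \text{(GQVIP)}_\Phi\text{ is not strongly LP well-posed in the generalized sense}\}.$$
Here $\inf\emptyset=1/0=\infty$ and $1/\infty=0$. Clearly $r_{\rm wp}\le r_{\rm ex}$.

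We use one of two hypotheses.

**(U)** $S(p)$ is a singleton for every $p\in P$.

**(M)** $X=E$ is a Banach space, $P=E^*$, every $S(p)$ is nonempty and convex, and $\langle p-q,x-z\rangle\ge0$ whenever $x\in S(p)$ and $z\in S(q)$.

Hypothesis (M) covers the inclusion $p\in A(x)$ for every surjective maximal monotone $A$. Some hypothesis is needed: if $S\equiv X$ and $X$ is not compact, then every system is solvable and none is well-posed.

We begin with the direction that follows from classical fixed point theory.

**Property 3.1.** *Assume* (U) *or* (M).

(i) *If every* (GQVIP)$_p$ *is strongly LP well-posed in the generalized sense, then so is* (GQVIP)$_\Phi$ *for every compact coupling.*

(ii) $r_{\rm wp}\ge1/\kappa$.

*Proof.* (i) The assumption says that $S$, and hence $S^N$, is u.s.c. with compact values. Take $F=\Phi\circ S^N$ under (U), and $F=S^N\circ\Phi$ under (M). The range of $F$ is relatively compact. Lemma 2.1, applied on a ball containing this range, gives a fixed point and hence a solution. In Definition 3.1, a subsequence of $\{\Phi(x_n)\}$ converges. The same is then true of $\{p_n\}$, $\{z_n\}$ and $\{x_n\}$.

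(ii) Let $\kappa<\infty$ and $L=\operatorname{Lip}\Phi<1/\kappa$. If $p_n\to p$ and $z_n\in S(p_n)$, then $\chi(\{z_n\})\le\kappa\varepsilon$ for every $\varepsilon>0$. Thus $S$ is u.s.c. with compact values.

Let $\eta>0$. A ball $B(p,\rho)\subseteq P^N$ is covered by finitely many products $\prod_iB(p^i,\rho_i)$ with $\sum_i\rho_i^2\le(\rho+\eta)^2$. To see this, round each $\|q^i-p^i\|$ up to a positive multiple of $\eta/\sqrt N$. The image of such a product is $\prod_i\Omega_{p^i}(\rho_i)$, whose measure is at most $\kappa(\rho+\eta)$. Hence
$$\chi(S^N(W))\le\kappa\chi(W)\quad\text{for bounded }W\subseteq P^N.$$
Also, $\Phi$ increases $\chi$ by at most the factor $L$. So the mapping $F$ of part (i) has bounded range and satisfies Lemma 2.1 with $k=\kappa L$, and a solution exists.

For an LP approximating sequence, $\{p_n\}$ is bounded, and
$$\chi(\{x_n\})=\chi(\{z_n\})\le\kappa\chi(\{p_n\})=\kappa\chi(\{\Phi(x_n)\})\le\kappa L\,\chi(\{x_n\}).$$
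These numbers are finite, so $\chi(\{x_n\})=0$. ∎

The next proof adapts Klee's idea [15] of pushing a point along a closed ray. A single problem need not provide such a ray. We therefore move two copies alternately, so that one of them always rests at a prescribed datum. The loss of the fixed point property in a square was observed by Connell [4].

Throughout, $I_n=[2^{-n-1},2^{-n}]$ for $n\ge1$.

**Property 3.2.** *Suppose that, for some $L>0$, every compact coupling of order two with $\operatorname{Lip}\Phi\le L$ gives a solvable system. If $p_n\to p$, then there are a subsequence $\{p_{n_k}\}$ and a convergent sequence $z_k\in S(p_{n_k})$.*

*Proof.* Constant couplings show that $S$ has nonempty values. Suppose that the conclusion fails. Put $\lambda=L/10$, pass to a subsequence with $\|p_n-p\|\le\lambda2^{-n}$, and set $p_0=p$. The function
$$s(x)=\min\Big\{\tfrac12,\ \inf_{n\ge1}\big[2^{-n-2}+d(x,S(p_n))\big]\Big\}$$
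is $1$-Lipschitz. It is positive everywhere, since $s(x)=0$ would give solutions converging to $x$.

For $i=1,2$, define $\gamma_i:[0,\frac12]\to P$ as follows. Let $\gamma_i(0)=p$, and let $\gamma_i=p_n$ on $I_n$ when $n-i$ is even. On each remaining $I_n$, let $\gamma_i$ run affinely from $p_{n+1}$ to $p_{n-1}$. Both curves are $5\lambda$-Lipschitz. Put
$$\sigma(x)=\min\{s(x^1),s(x^2)\},\qquad\Phi_i(x)=\gamma_i(\sigma(x)).$$
This coupling is compact and $L$-Lipschitz, so the system has a solution $x$.

Choose $n$ with $\sigma(x)\in I_n$, and $i$ with $n-i$ even. Then $x^i\in S(p_n)$, so $\sigma(x)\le s(x^i)\le2^{-n-2}$. This contradicts $\sigma(x)\in I_n$. ∎

**Theorem 3.1.** *Assume* (U). *The following are equivalent.*

(a) (GQVIP)$_p$ *is strongly LP well-posed for every $p\in P$.*

(b) (GQVIP)$_\Phi$ *is solvable for every compact coupling.*

(c) *For some $L>0$, it is solvable for every compact $L$-Lipschitz coupling of order two.*

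*Proof.* Property 3.1 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c), and let $p_n\to p$. By Property 3.2, every subsequence of $\{S(p_n)\}$ has a convergent subsequence. Its limit is $S(p)$ by closedness. Thus $S$ is continuous, which is (a). ∎

One copy is not enough in Theorem 3.1.

**Example 3.1.** Let $P=\mathbb R$ and $X=\ell^2$, with unit vectors $e_n$. Put $S(p)=\sin^2(\pi/p)e_n$ for $p\in[\frac1{n+1},\frac1n]$, and $S(p)=0$ for $p\notin(0,1]$. The graph of $S$ is closed and connected. For every coupling $\Phi$ of order one, the function $p-\Phi(x)$ changes sign on this graph, so the coupled problem is solvable. Nevertheless, (GQVIP)$_0$ is not well-posed.

For monotone problems, one copy suffices and uniqueness is unnecessary.

**Theorem 3.2.** *Assume* (M). *The following are equivalent.*

(a) (GQVIP)$_p$ *is strongly LP well-posed in the generalized sense for every $p\in E^*$.*

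(b) (GQVIP)$_\Phi$ *is solvable for every compact coupling.*

(c) *For some $L>0$, it is solvable for every compact $L$-Lipschitz coupling of order one.*

*Proof.* By Property 3.1, only (c)⇒(a) needs proof. Suppose that $p_n\to p$, and that $z_n\in S(p_n)$ has no convergent subsequence. After a translation, $p=0$. By Lemma 2.3, $\operatorname{diam}\Omega_0(\rho)\le M$ for some $\rho,M>0$. We may assume that $\|p_n\|\le\rho$, and that $\|z_n-z_l\|>2\theta>0$ for $n\ne l$.

*Step 1: choice of functionals.* Take a countable symmetric set $\mathcal G$ of unit functionals that norms all the differences $z_n-z_l$. Along a diagonal subsequence, $\xi(g)=\lim_n\langle g,z_n\rangle$ exists for every $g\in\mathcal G$.

Of any two distinct indices, at least one, say $n$, admits $g_n\in\mathcal G$ with $\langle g_n,z_n\rangle-\xi(g_n)>\theta$. Discard the possible exceptional index, and put $t_n(x)=\langle g_n,x\rangle-\xi(g_n)$. Then
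$$t_n(z_n)>\theta,\qquad\lim_nt_j(z_n)=0,\qquad|t_j|\le M\ \text{ on }\Omega_0(\rho).$$

Choose $c>0$ with $(5+3M/\theta)c<\theta$. Put $\eta=c/(6M)<1$ and $\lambda=\min\{L/4,\rho/2\}$. Along a further subsequence,
$$\|p_n\|\le\lambda\eta2^{-n},\qquad|t_j(z_n)|\le c/2\quad(j<n).\tag{3.1}$$

*Step 2: the coupling.* Let $\gamma(0)=0$ and $\gamma(2^{-n})=2^{-n}g_n$, with $\gamma$ affine on each $I_n$. This curve is $3$-Lipschitz. Define
$$s(x)=\min\Big\{\tfrac12,\ \inf_j\big[2^{-j-1}+(c-t_j(x))_+\big]\Big\},\qquad b_j(x)=\eta2^{-j}\min\{1,(t_j(x)-c/2)_+\},$$
$$\Phi(x)=\lambda\Big(\gamma(s(x))-\sum_jb_j(x)g_j\Big).$$
Then $\Phi$ is compact, $\|\Phi(x)\|\le\rho$, and $\operatorname{Lip}\Phi\le4\lambda\le L$. By (c), there is $x\in S(\Phi(x))\subseteq\Omega_0(\rho)$. Write $s=s(x)$. Monotonicity and (3.1) give, for every $i$,
$$\langle\gamma(s),x-z_i\rangle-\sum_jb_j(x)\big(t_j(x)-t_j(z_i)\big)\ge-M\eta2^{-i}.\tag{3.2}$$

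*Step 3: the case $s=0$.* Here $t_j(x)>c/2$ for some $j$, so $\sum_jb_j(x)t_j(x)>0$. Letting $i\to\infty$ in (3.2) shows that this sum is at most zero, a contradiction.

*Step 4: the case $2^{-n-1}<s\le2^{-n}$.* Here $t_j(x)<c$ for all $j\ge n$. Moreover, $\gamma(s)=\alpha g_n+\beta g_{n+1}$ with $\alpha,\beta\ge0$ and $\alpha+\beta=s$.

Take $i\in\{n,n+1\}$ in (3.2). By (3.1), the summands with $j<n$ are nonnegative. Those with $j\ge n$ have total absolute value at most $2M\eta2^{-n}$. Since $3M\eta2^{-n}\le cs$, we obtain
$$\alpha t_n(z_i)+\beta t_{n+1}(z_i)\le2cs.$$
For $i=n+1$, this gives $\beta\theta\le3cs$. For $i=n$, it gives
$$\alpha\theta\le2cs+\beta M\le(2+3M/\theta)cs.$$
Adding the two bounds yields $\theta\le(5+3M/\theta)c$, contrary to the choice of $c$. ∎

We now turn to noncompact couplings. The difficulty is that we know the solutions at a sequence of data, but nothing about them in between. The following lemma stores one point redundantly in many copies, of which only a few are between two known data at any time. It combines Lemma 2.2 with shifted grids, as in [23], and with the use of redundancy against unreliable components, as in [22].

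**Lemma 3.1.** *There are absolute constants $m\in\mathbb N$ and $c_0>0$ with the following property. Let $C_1,C_2,\dots$ be nonempty $\theta$-separated subsets of a metric space $Y$, with $\theta>0$. Let $\{p_n\}$ be a sequence of diameter at most $D$ in a normed space $Z$. Then there is a bounded mapping $\Psi:Y^m\to Z^m$ with $\operatorname{Lip}\Psi\le c_0D/\theta$ such that*
$$\text{for every }y\in Y^m\text{ there are }i,n\text{ with }\Psi_i(y)=p_n\text{ and }y^i\notin C_n.\tag{3.3}$$

*Proof.* Let $\Delta$ be the set of nonnegative sequences with sum at most $1$, equipped with the supremum norm. It is convex, has diameter $1$, and is not totally bounded. By Lemma 2.2, fix a Lipschitz mapping $g:\Delta\to\Delta$ and $\delta\in(0,1]$ such that $\|g(w)-w\|\ge\delta$ on $\Delta$. Put $h=\delta/4$, and fix an integer $m>2/(h\delta)$.

The set $\Lambda=\Delta\cap(h\mathbb Z)^{\mathbb N}$ is countably infinite. Reindex the pairs $(C_n,p_n)$ as $(C_v,p_v)$, with $v\in\Lambda$.

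*Encoding.* For $i=1,\dots,m$, define $Q_i:\Delta\to\Lambda$ by
$$(Q_iw)_j=h\,\lfloor w_j/h-i/m\rfloor_+.$$
Then $\|Q_iw-w\|\le2h$. The $j$th coordinate of $Q_iw$ jumps only when $w_j$ crosses the set $F_i=\{h(l+i/m):l=1,2,\dots\}$. Put
$$b_i(w)=\min\Big\{1,\ \frac{2m}{h}\inf_jd(w_j,F_i)\Big\},\qquad R_i(w)=p_0+b_i(w)(p_{Q_iw}-p_0),$$
where $0$ denotes the zero element of $\Lambda$.

The function $b_i$ is $2m/h$-Lipschitz. If $Q_iw\ne Q_iw'$, then a point of $F_i$ lies between $w_j$ and $w'_j$ for some $j$. In that case $b_i(w)+b_i(w')\le(2m/h)\|w-w'\|$. Hence $\operatorname{Lip}R_i\le2mD/h$.

If $b_i(w)<1$, then some $w_j$ is at distance less than $h/(2m)$ from $F_i$, and so $w_j>h$. There are at most $1/h$ such coordinates. Each of them accounts for at most one $i$, because the sets $F_i$ are $h/m$-separated. Therefore
$$b_i(w)=1\quad\text{for all but at most }1/h\text{ indices }i.\tag{3.4}$$

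*Decoding.* Lemma 2.4 gives a $2/\theta$-Lipschitz mapping $V:Y\to\Delta$ with $V=v$ on $C_v$. Define
$$\bar w(y)=\frac1m\sum_{i=1}^mV(y^i),\qquad\Psi_i(y)=R_i\big(g(\bar w(y))\big).$$
Then $\Psi$ is bounded. Since $\operatorname{Lip}\bar w\le2/(\theta\sqrt m)$, the Lipschitz estimate holds with $c_0=4m\operatorname{Lip}(g)/h$.

Suppose that (3.3) fails at $y$, and put $w=g(\bar w(y))$. Whenever $b_i(w)=1$, we have $\Psi_i(y)=p_{Q_iw}$. Thus $y^i\in C_{Q_iw}$ and $V(y^i)=Q_iw$. By (3.4),
$$\|\bar w(y)-g(\bar w(y))\|\le2h+\frac1{mh}<\delta,$$
contrary to the choice of $g$. ∎

The constant $c_0$ can be eliminated by passing each datum down a long chain of copies.

**Lemma 3.2.** *Let $\varphi$ be a Lipschitz coupling of order $N$, and let $p_1,p_2,\ldots\in P^N$. Suppose that the sets $C_n=S^N(p_n)$ are nonempty and $\theta$-separated for some $\theta>0$, and that $\varphi=p_n$ on $C_n$. Then $r_{\rm ex}\le\operatorname{Lip}\varphi$.*

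*Proof.* Since $\varphi$ is bounded, $\{p_n\}$ has finite diameter $D$. Fix $k\ge2$. The sets $C_n^k$ are $\sqrt k\,\theta$-separated in $Y=(X^N)^k$. Apply Lemma 3.1 to them, with $Z=P^N$.

Write $y\in Y^m$ as $(y^{i,l})$, where $y^{i,l}\in X^N$, $i\le m$ and $l\le k$. Define a coupling of order $Nkm$ by
$$\Phi_{i,1}(y)=\Psi_i(y),\qquad\Phi_{i,l+1}(y)=\varphi(y^{i,l})\quad(1\le l<k).$$
Each block $y^{i,l}$ is used by at most one copy of $\varphi$. Therefore
$$(\operatorname{Lip}\Phi)^2\le(\operatorname{Lip}\varphi)^2+\frac{c_0^2D^2}{k\theta^2}.\tag{3.5}$$

Suppose that $y$ solves this system. By (3.3), there are $i,n$ with $\Psi_i(y)=p_n$ and $(y^{i,1},\dots,y^{i,k})\notin C_n^k$. However, $y^{i,1}\in S^N(p_n)=C_n$. Moreover, if $y^{i,l}\in C_n$, then $y^{i,l+1}\in S^N(\varphi(y^{i,l}))=C_n$. By induction all $k$ blocks lie in $C_n$, a contradiction.

Thus the system has no solution. Letting $k\to\infty$ in (3.5) gives the assertion. ∎

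**Theorem 3.3.**

(i) *Under* (U), *we have $r_{\rm ex}=r_{\rm wp}$. Thus, for each $L>0$, all systems with $\operatorname{Lip}\Phi<L$ are solvable if and only if all of them are strongly LP well-posed in the generalized sense.*

(ii) *Under* (U) *or* (M),
$$1/\kappa\le r_{\rm wp}\le r_{\rm ex}\le2/\kappa.$$

(iii) *Under* (U) *or* (M), *if $X$ and $P$ are Hilbert spaces, then*
$$r_{\rm ex}=r_{\rm wp}=1/\kappa.$$

*Proof.* (i) Let $\Phi$ be a Lipschitz coupling whose system is not well-posed in the generalized sense. We must show that $r_{\rm ex}\le\operatorname{Lip}\Phi$. This is clear if the system has no solution.

Otherwise, some LP approximating sequence has no convergent subsequence. Take $p_n$ and $z_n=S^N(p_n)$ as in Definition 3.1. By completeness, we may assume that the $z_n$ are $\theta$-separated for some $\theta>0$. Since $\Phi$ is Lipschitz, $v_n=p_n-\Phi(z_n)\to0$.

Given $\eta>0$, discard finitely many terms so that $\|v_n\|\le\eta$. Add to $\Phi$ the mapping of Lemma 2.4 for the sets $\{z_n\}$ and the vectors $v_n$. The resulting coupling $\varphi$ satisfies $\varphi(z_n)=p_n$. Lemma 3.2 gives
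$$r_{\rm ex}\le\operatorname{Lip}\Phi+2\eta/\theta.$$
Now let $\eta\to0$.

(ii) The lower bound is Property 3.1. For the upper bound we may assume that $\kappa>0$ and $r_{\rm ex}>0$. Let $0<t<\chi(\Omega_p(\varepsilon))$ and $\eta>0$. We claim that there are $p_n\in B(p,\varepsilon+\eta)$ whose solution sets are $t$-separated.

Under (U), choose a $t$-separated sequence in $\Omega_p(\varepsilon)$.

Under (M), Theorem 3.2 applies because $r_{\rm ex}>0$, so all values of $S$ are compact. Suppose that $p_1,\dots,p_{n-1}$ have been chosen. The closed convex hull $H$ of $\{0\}\cup S(p_1)\cup\dots\cup S(p_{n-1})$ is compact. Hence there are $q\in B(p,\varepsilon)$ and $z\in S(q)$ with $d(z,H)>t$. Choose a unit functional $g$ with $\langle g,z\rangle>\max_Hg+t$, and put $p_n=q+\eta g$. By monotonicity, $g\ge\langle g,z\rangle$ on $S(p_n)$. This proves the claim.

Apply Lemma 2.4 to the sets $S(p_n)$ and the vectors $p_n-p$, and add the constant $p$. We obtain a coupling that equals $p_n$ on $S(p_n)$. Lemma 3.2 gives $r_{\rm ex}\le2(\varepsilon+\eta)/t$. Let $\eta\to0$, and take the infimum over $t$, $p$ and $\varepsilon$.

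(iii) By (ii), we may assume that $0<\kappa<\infty$. Then all the sets $\Omega_p(\varepsilon)$ are bounded. Let $0<t<\chi(\Omega_p(\varepsilon))$ and $0<\eta<t/2$. Let $W$ be the union of those $S(q)$, $q\in B(p,\varepsilon+\eta)$, that are singletons.

We claim that $\Omega_p(\varepsilon)\subseteq\overline{\operatorname{co}}\,W$. This is clear under (U). Under (M), let $z\in S(q)$ with $q\in B(p,\varepsilon)$, and let $\|g\|=1$. By Lemma 2.3, there are $q_j\to q+\eta g/2$ with $S(q_j)=\{w_j\}\subseteq W$. Since $\langle q_j-q,w_j-z\rangle\ge0$ and $W$ is bounded, $\langle g,z\rangle\le\sup_Wg$. The claim follows by separation.

Hence $\chi(W)>t$. Choose $z_n\in W$ by Lemma 2.5(i), and $p_n\in B(p,\varepsilon+\eta)$ with $S(p_n)=\{z_n\}$. We may assume that $p_n\rightharpoonup\bar p$ and that $\|p_n-\bar p\|$ converges. Its limit is at most $\varepsilon+\eta$, because
$$\|p_n-p\|^2=\|p_n-\bar p\|^2+\|\bar p-p\|^2+o(1).$$
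Applying Lemma 2.5(ii) to both sequences, we may assume for $n\ne l$ that
$$\|z_n-z_l\|\ge\sqrt2\,t-2\eta,\qquad\|p_n-p_l\|\le\sqrt2\,(\varepsilon+\eta)+2\eta.$$
Extend $z_n\mapsto p_n$ by Lemma 2.5(iii), and compose with the metric projection onto $B(p,\varepsilon+\eta)$. Lemma 3.2 gives
$$r_{\rm ex}\le\frac{\sqrt2\,(\varepsilon+\eta)+2\eta}{\sqrt2\,t-2\eta}.$$
Let $\eta\to0$ and take the infimum as before. Then $r_{\rm ex}\le1/\kappa$, and (ii) gives equality. ∎

For pointwise problems, the usual contraction condition turns out to be optimal even for existence.

**Example 3.2.** Let $\sigma:\mathbb R^l\to\mathbb R^k$ be continuous with at most linear growth. Define $S(p)=\sigma\circ p$ between the corresponding spaces $L^2(0,1)$. Then $\kappa=\operatorname{Lip}\sigma$; compare [1]. The inequality $\kappa\le\operatorname{Lip}\sigma$ is clear. For the converse, let $a\ne b$, let $r_n$ be the Rademacher functions, and put
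$$p_n=\frac{a+b}2+r_n\frac{a-b}2.$$
These data lie in a ball of radius $|a-b|/2$, while $\chi(\{S(p_n)\})=|\sigma(a)-\sigma(b)|/2$.

If $\operatorname{Lip}\Phi<1/\operatorname{Lip}\sigma$, the contraction principle gives a unique solution. By Theorem 3.3, every larger bound on $\operatorname{Lip}\Phi$ admits a system with no solution.

For monotone problems in Hilbert spaces, a single copy determines $\kappa$ up to an absolute factor.

**Theorem 3.4.** *Assume* (M), *with $E$ a Hilbert space. Define $r_1$ like $r_{\rm ex}$, using only couplings of order one. Then $1/\kappa\le r_1\le c_1/\kappa$, where $c_1$ is an absolute constant.*

*Proof.* The lower bound is Property 3.1. Let $0<t<\chi(\Omega_p(\varepsilon))$. Monotonicity gives
$$\langle q-p,z-x\rangle\le\varepsilon\|z-x\|\qquad(z\in\Omega_p(\varepsilon),\ x\in S(q)).\tag{3.6}$$
We first find $y_n\rightharpoonup\bar y$ with $\|y_n-\bar y\|\to\rho\ge t$ and
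$$\langle q-p,y_n-x\rangle\le\varepsilon(\|x-\bar y\|+2\rho)\qquad(q\in E,\ x\in S(q)).\tag{3.7}$$

If $\Omega_p(\varepsilon)$ is bounded, use Lemma 2.5(i) and (3.6), discarding finitely many terms.

Otherwise, take $\bar y\in S(p)$ and $z_n\in\Omega_p(\varepsilon)$ with $1\ge\tau_n:=t/\|z_n-\bar y\|\to0$. Put $y_n=\bar y+\tau_n(z_n-\bar y)$ and $\rho=t$. A convex combination of (3.6) and $\langle q-p,\bar y-x\rangle\le0$ gives (3.7). Multiplying (3.6) by $\tau_n$ gives $\limsup\langle q-p,y_n-\bar y\rangle\le\varepsilon t$ for every $q$. Scaling $q-p$ shows that $y_n\rightharpoonup\bar y$.

By Lemma 2.2, fix a Lipschitz self-mapping $g$ of the closed convex hull of the unit vectors of $\ell^2$. Let $\delta\in(0,1]$ be a lower bound for its displacement. By Lemma 2.5(ii), we may assume that $\|y_n-\bar y-e_n\|\le\delta\rho/2$, with orthogonal $e_n$ of norm $\rho$.

Let $C=\overline{\operatorname{co}}\{\bar y+e_n\}$. Let $\psi$ be the metric projection onto $C$, followed by the rescaled copy of $g$ on $C$. The projection is nonexpansive and fixes $\psi(x)$, so $w(x)=\psi(x)-x$ has norm at least $\delta\rho$. Define
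$$\Phi(x)=p+R\,\frac{w(x)}{\|w(x)\|},\qquad R=\frac{9\varepsilon}\delta.$$
Then $\operatorname{Lip}\Phi\le c_1\varepsilon/t$, where $c_1=9(1+\operatorname{Lip}g)/\delta^2$.

Suppose that $x\in S(\Phi(x))$. By (3.7), every $y\in C$ satisfies
$$\langle\Phi(x)-p,y-x\rangle\le\varepsilon(\|x-\bar y\|+2\rho)+R\delta\rho/2.$$
Take $y=\psi(x)$, and use $\|x-\bar y\|\le\|w(x)\|+\rho$. This gives
$$\tfrac12R\|w(x)\|\le\varepsilon(\|w(x)\|+3\rho)\le\frac{4\varepsilon}\delta\|w(x)\|,$$
contrary to the choice of $R$. Hence $r_1\le c_1\varepsilon/t$, and the assertion follows. ∎

## 4. APPLICATIONS

Let $E$ be a Banach space, $T:E\to E^*$ and $K:E\to2^E$. We consider the following problem.

(QVI): Find $x\in K(x)$ such that $\langle Tx,u-x\rangle\ge0$ for all $u\in K(x)$.

In this section, well-posedness has the meaning of [28, Section 4.1]. Thus the approximating sequences are those for which, with some $\varepsilon_n\to0^+$,
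$$d(x_n,K(x_n))\le\varepsilon_n,\qquad\langle Tx_n,u-x_n\rangle\ge-\varepsilon_n,\quad\forall\,u\in K(x_n).\tag{4.1}$$

### 4.1. LP well-posedness for systems with moving constraint sets

Let $E$ be a Hilbert space, and let $T$ be Lipschitz and strongly monotone with constant $\alpha>0$. Let $C:P\to2^E$ have nonempty bounded closed convex values and be Lipschitz for the Hausdorff distance.

Let $S(p)$ be the unique solution of the variational inequality for $T$ on $C(p)$. Passing to the limit in that inequality shows that $S$ is closed. For a coupling $\Phi$, the system (GQVIP)$_\Phi$ is the (QVI) on $E^N$ with
$$\mathbf T(x)=(Tx^1,\dots,Tx^N),\qquad K(x)=\prod_iC(\Phi_i(x)).$$

**Theorem 4.1.** *In this setting, let $L>0$. All these problems with $\operatorname{Lip}\Phi<L$, of all orders, are solvable if and only if all are LP well-posed in the generalized sense. If $P$ is a Hilbert space, both conditions are equivalent to*
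$$\chi(\Omega_p(\varepsilon))\le\varepsilon/L\qquad(p\in P,\ \varepsilon>0).$$

*Proof.* For a fixed coupling, all the sets $K(x)$ lie in one bounded set. If (4.1) holds and $z_n=S^N(\Phi(x_n))$, then
$$\alpha\|x_n-z_n\|^2\le\langle\mathbf Tx_n,x_n-z_n\rangle+\langle\mathbf Tz_n,z_n-x_n\rangle\le(1+\|\mathbf Tz_n\|)\varepsilon_n\to0.$$
So $\{x_n\}$ satisfies Definition 3.1.

Conversely, in Definition 3.1 both $\|x_n-z_n\|$ and the Hausdorff distance between $K(x_n)$ and $\prod_iC(p_n^i)$ tend to zero. Boundedness and the Lipschitz continuity of $T$ then give (4.1). The two notions agree, and Theorem 3.3 applies. ∎

### 4.2. LP well-posedness for monotone variational inequalities

Let $K$ be a fixed nonempty bounded closed convex subset of a Banach space $E$. Let $T:E\to E^*$ be monotone, hemicontinuous, and bounded on $K$.

**Theorem 4.2.** *In this setting, the following are equivalent.*

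(a) *For every $f\in E^*$, the variational inequality for $T-f$ on $K$ is LP well-posed in the generalized sense.*

(b) *For every continuous $\Phi:E\to E^*$ with relatively compact range, the variational inequality for $T-\Phi$ on $K$ is solvable.*

*Proof.* Let $S(f)$ be the solution set for $T-f$. By Minty's lemma, it consists of all $x\in K$ with $\langle Tu-f,u-x\rangle\ge0$ for every $u\in K$. Hence $S$ is closed, convex-valued and monotone. Either condition makes its values nonempty, so (M) holds. By Theorem 3.2, it remains to compare the two notions of well-posedness.

If $f_n\to f$ and $z_n\in S(f_n)$, then $\{z_n\}$ satisfies (4.1) for $T-f$, since $K$ is bounded. Thus (a) implies generalized well-posedness in the sense of Definition 3.2.

Conversely, suppose that $S$ is u.s.c. with compact values, and that $\{x_n\}$ satisfies (4.1) for $T-f$. For $z\in S(q)$ and $\|q-f\|\le1$,
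$$\langle q-f,z-x_n\rangle=\langle q-Tz,z-x_n\rangle+\langle Tz-Tx_n,z-x_n\rangle+\langle Tx_n-f,z-x_n\rangle\ge-M\varepsilon_n,$$
where $M=2+\sup_{u\in K}\|Tu-f\|$.

Given $\eta>0$, choose $\delta\in(0,1]$ such that $\Omega_f(\delta)$ lies within distance $\eta$ of $S(f)$. Taking $q=f+\delta g$ with $\|g\|=1$, we obtain
$$\langle g,x_n\rangle\le\sup_{S(f)}g+\eta+M\varepsilon_n/\delta.$$
By separation, $d(x_n,S(f))\le\eta+M\varepsilon_n/\delta$. Hence $d(x_n,S(f))\to0$, and compactness of $S(f)$ gives (a). ∎

### 4.3. LP well-posedness for nonmonotone quasi-variational inequalities

Let $E$ be a Banach space, and let $T$ be continuous and bounded on bounded sets. Let $K$ be closed and lower semicontinuous, with nonempty convex values contained in one bounded set. For $(f,q)\in P=E^*\times E$, let $S(f,q)$ be the solution set of the (QVI) with data $T-f$ and $K+q$. The continuity assumptions make $S$ closed.

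**Theorem 4.3.** *In this setting, suppose that the problem has exactly one solution for each $(f,q)$. Then it is LP well-posed for each $(f,q)$ if and only if every compactly coupled system of two copies is solvable.*

*Proof.* By Theorem 3.1, it suffices to prove the following claim. A sequence satisfies (4.1) for the datum $(f,q)$ if and only if $x_n\in S(f_n,q_n)$ for some $(f_n,q_n)\to(f,q)$.

Either condition makes $\{x_n\}$ and $\{Tx_n\}$ bounded. The second therefore implies the first, by translating the test points by $q_n-q$.

Assume (4.1), and choose $v_n\in C_n:=K(x_n)+q$ with $\|v_n-x_n\|\le2\varepsilon_n$. Then $v_n$ minimizes the functional $Tx_n-f$ on $C_n$ up to an error $\delta_n\to0$. By the Brøndsted-Rockafellar theorem [2], some $v_n'\in C_n$ minimizes some $Tx_n-f_n$ exactly on $C_n$, where
$$\|v_n'-v_n\|\le\sqrt{\delta_n},\qquad\|f_n-f\|\le\sqrt{\delta_n}.$$
Hence $x_n\in S(f_n,\,q+x_n-v_n')$, which proves the claim. ∎
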